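# 01-agents vs. worlds-based agents: when each paradigm reduces to the other

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agostini, de Jongh and Montagna reduced the coordination of 01-agents to the sf-coordination of first-order agents. Their reduction uses a particular vocabulary, backgrounds tailored to each agent, and false statements. We show that any background in any countable vocabulary will do, and we determine the definable backgrounds over which a continuous reduction can avoid false statements and restarts. We then settle the converse. Over any fixed background, the self-coordinating first-order agents reduce to 01-agents if and only if the Continuum Hypothesis holds. For agents that always describe one of their own worlds, the converse is equivalent to the weak Freese–Nation property of $\mathcal P(N)$. Neither reduction can be Borel. For recursive agents, we characterize the backgrounds that admit a recursive converse.

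## 1 Introduction

Two small games illustrate the questions of this paper. Suppose that **A**da and **B**oris both take the world to be $\langle N,<\rangle$, and that they wish to imitate two players who try to match each other's bits. Each announces a bit by uttering one of two truisms. Each also describes a growing linear order, adding a point at the top when the bits agree and at the bottom when they differ. Nothing they say ever has to be withdrawn, and they describe $\langle N,<\rangle$ exactly when the bits eventually agree. We shall see that no such scheme exists if their world is the rational order.

In the second game, **B**oris spells out an infinite binary sequence while describing his world. **A**da holds a countable list of sequences. She releases the next fact about her world only after seeing that his sequence differs from the next one on her list. So they coordinate exactly when his sequence is not listed. Can all these versions of **A**da and **B**oris be replaced by bit-matching players, with the same pairs succeeding? We shall see that they can if and only if the Continuum Hypothesis (CH) holds.

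The bit-matching players are the *01-agents* of Montagna and Osherson [MO99]. Agostini, de Jongh and Montagna [AdJM00, Proposition (8)] associate with each 01-agent $\Psi$ a first-order agent $\langle\Psi^\circ,\mathbf W_\Psi\rangle$, preserving coordination and its failure. Their vocabulary is $\{=,U,s,\overline 0\}$, the background $\mathbf W_\Psi$ depends on $\Psi$, and disagreements are marked by false literals. They do not consider a reduction in the opposite direction. Our aim is to remove these restrictions as far as possible and to give exact conditions for the converse.

We know of no later work on this comparison. Case et al. [CJMSS05] give enumeration-based normal forms within the binary paradigm. Bazhenov, Cipriani and San Mauro [BCS23] relate the learning of structures by a single learner to eventual agreement of binary sequences. Independence from ZFC has appeared in statistical learning [BHMSY19], for a different problem. The facts we need about the weak Freese–Nation property are from Fuchino, Koppelberg and Shelah [FKS96].

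Sections 2 and 3 present the two paradigms. Section 4 states and proves the main result. We work in ZFC.

## 2 The sf-coordination paradigm

### 2.1 Notation

Fix any countable vocabulary $\mathcal L$ with equality, and variables $x_0,x_1,\dots$. The set of literals is $\mathcal L_{basic}$, and $SEQ$ is the set of finite sequences of literals. For a sequence $e$, we write $e|_n$ for its initial segment of length $n$, and $e^{(k)}$ for the *tail* that remains when $e|_k$ is deleted. Subsets of $N=\{0,1,\dots\}$ are identified with elements of $2^\omega$.

All structures are countable, with nonempty domain contained in $N$. As in [OdJMW97], an *environment* for $\mathcal A$ is an $\omega$-sequence with range $\{\beta\in\mathcal L_{basic}\mid\mathcal A\models\beta[h]\}$, for some assignment $h$ onto $\mathcal A$. It determines $(\mathcal A,h)$ up to isomorphism. Its range is infinite, since it contains every $x_i=x_i$.

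For a class $\mathbf K$ of structures, $Env(\mathbf K)$ is the set of environments for members of $\mathbf K$. The set $Sat(\mathbf K)$ consists of those $\sigma\in SEQ$ whose conjunction is satisfiable in some member of $\mathbf K$. A *clash* consists of an atomic formula and its negation.

### 2.2 Agents and coordination criteria

The next three definitions are from [AdJM00]. As in the construction given there, agents output literals and may be partial.

**Definition (1)** *An* agent *is a pair $\langle\Psi,\mathbf A\rangle$, where $\Psi$ is a partial function from $SEQ$ to $\mathcal L_{basic}$ and the* background *$\mathbf A$ is a nonempty class of structures. A* $\mathbf K$-agent *is an agent with background $\mathbf K$.*

**Definition (2)** *The* play *of $\Psi$ and $\Phi$ is the pair $(d,e)$ given by $d_n=\Psi(e|_n)$ and $e_n=\Phi(d|_n)$. We call $d$ and $e$ its* halves*. The play is* infinite *if all these values are defined.*

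**Definition (3)** *$\langle\Psi,\mathbf A\rangle$ and $\langle\Phi,\mathbf B\rangle$* sf-coordinate *if their play $(d,e)$ is infinite and, for some $k$:*

*(a) $d^{(k)}\in Env(\mathbf A)$ and $e^{(k)}\in Env(\mathbf B)$;*

*(b) all finite initial segments of $d^{(k)}$ are in $Sat(\mathbf B)$, and all those of $e^{(k)}$ are in $Sat(\mathbf A)$.*

For two $\mathbf K$-agents, (b) follows from (a).

For $e\in\mathcal L_{basic}^\omega$, let $\Psi[e]$ be the sequence $\Psi(e|_0),\Psi(e|_1),\dots$, continued as long as its terms are defined. We single out three kinds of agent.

**Definition (4)** *An agent $\langle\Psi,\mathbf A\rangle$ is*

*(a)* self-coordinating *if it sf-coordinates with itself;*

*(b)* truthful *if every finite initial segment of every $\Psi[e]$ is in $Sat(\mathbf A)$;*

*(c)* faithful *if every $\Psi[e]$ is in $Env(\mathbf A)$.*

Faithful agents are total, truthful and self-coordinating. The next lemma shows that truthful agents have no use for restarts.

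**Lemma (5)** *If $d$ contains no clash and $d^{(k)}$ is an environment, then $d$ and $d^{(k)}$ have the same range. Hence truthful agents that sf-coordinate do so with $k=0$.*

*Proof:* An environment contains each atomic formula or its negation, so any further literal would produce a clash. The output of a truthful agent contains no clash. Finally, conditions (a) and (b) of Definition (3) depend only on the ranges of the two tails. ■

## 3 The LC-paradigm

Let $BISEQ$ be the set of finite binary sequences. For $a,b\in2^\omega$, write $a\,E_0\,b$ if $a_n=b_n$ for all but finitely many $n$. The learning to coordinate (LC) paradigm of [MO99] is the following.

**Definition (6)** *A* 01-agent *is a partial function from $BISEQ$ to $\{0,1\}$. Plays are defined as in Definition (2). Two 01-agents* $\eta s$-coordinate *if their play $(a,b)$ is infinite and $a\,E_0\,b$.*

Every total 01-agent coordinates with itself. For $a\in2^\omega$, let $\Gamma_a$ be the 01-agent that plays $a$ whatever its partner does.

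**Definition (7)** *Let $X$ and $Y$ be sets of agents, one from each paradigm. A* reduction *of $X$ to $Y$ is a map $p\mapsto p^\circ$ from $X$ to $Y$ such that, for all $p,q\in X$, $p$ and $q$ coordinate iff $p^\circ$ and $q^\circ$ do.*

We give partial functions the product topology, treating "undefined" as one more discrete value. A map on first-order agents is *Borel* if it is Borel on the agents of each fixed background.

A reduction of the 01-agents is *effective* if a single algorithm computes $\Psi^\circ(\sigma)$ by asking for values of $\Psi$, and diverges only when a requested value is undefined. Such a reduction preserves totality and recursiveness. In statements about computability, $\mathcal L$ is assumed to be recursive.

## 4 The main result

An *infinitary $\Pi_2$ sentence* is a countable conjunction of sentences $\forall\bar x\bigvee_i\exists\bar y_i\,\theta_i$, where the disjunction is countable and each $\theta_i$ is a finite quantifier-free formula.

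WFN denotes the statement that $\mathcal P(N)$ has the *weak Freese–Nation property*. This means that there are countable sets $F(a)\subseteq\mathcal P(N)$, for $a\subseteq N$, such that whenever $a\subseteq b$, some $c\in F(a)\cap F(b)$ satisfies $a\subseteq c\subseteq b$.

Let $\Psi_i$ and $\Theta_i$ be standard enumerations of the partial recursive functions $SEQ\to\mathcal L_{basic}$ and $BISEQ\to\{0,1\}$, respectively. Let $I(\mathbf K)$ be the set of indices of recursive sequences in $Env(\mathbf K)$.

**Theorem (8)** *Let $\mathcal L$ be any countable vocabulary and $\mathbf K$ any nonempty class of structures.*

*(a) The 01-agents reduce continuously to the $\mathbf K$-agents. The reduction can be taken effective if $Env(\mathbf K)$ has a recursive member.*

*(b) Suppose $\mathbf K$ is axiomatized by a sentence of $\mathcal L_{\omega_1\omega}$. The 01-agents reduce continuously to the truthful $\mathbf K$-agents iff $\mathbf K$ is not axiomatized by an infinitary $\Pi_2$ sentence.*

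*(c) The set of all $\mathbf K$-agents does not reduce to the 01-agents. The set of self-coordinating $\mathbf K$-agents does so iff CH holds. More precisely, any set of at most $\aleph_1$ self-coordinating agents reduces to the total 01-agents, while if CH fails, some set of $\aleph_2$ total, truthful, self-coordinating $\mathbf K$-agents does not reduce to the 01-agents.*

*(d) The set of all faithful agents, with arbitrary backgrounds, reduces to the 01-agents iff WFN holds. The 01-agents do not reduce to the faithful agents.*

*(e) Neither the self-coordinating $\mathbf K$-agents nor the faithful agents have a Borel reduction to the 01-agents.*

*(f) $I(\mathbf K)$ is the intersection of a $\Sigma^0_2$ set and a $\Pi^0_2$ set iff there is a total recursive $r$ such that, for all $i\ne j$,*
$$\langle\Psi_i,\mathbf K\rangle\text{ and }\langle\Psi_j,\mathbf K\rangle\text{ sf-coordinate}\iff\Theta_{r(i)}\text{ and }\Theta_{r(j)}\ \eta s\text{-coordinate}.$$

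Part (a), which is the easiest, gives the reduction of [AdJM00] with all the classes $\mathbf W_\Psi$ replaced by a single arbitrary structure. By Lemma (5), the reductions in (b) need no restarts.

By [FKS96, Proposition 5.5], WFN holds under CH and in the model obtained by adding $\aleph_2$ Cohen reals to a model of CH. It fails if the bounding number is at least $\aleph_2$, as it is under Martin's Axiom with $\neg$CH. So (c) and (d) give:

**Corollary (9)** *Each of the following is consistent relative to ZFC.*

*(a) Both the self-coordinating $\mathbf K$-agents and the faithful agents reduce to the 01-agents.*

*(b) The faithful agents do, but the self-coordinating $\mathbf K$-agents do not, for any $\mathbf K$.*

*(c) Neither do.*

Here is an informal outline of the proof.

- First-order agents can exchange bits through valid literals, which commit them to nothing. The forward problem then becomes one about the topology of $Env(\mathbf K)$.
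- A 01-agent takes part in only countably many successful plays. Two 01-agents thus coordinate when two countable sets meet. Conversely, every reflexive symmetric relation of this form is realized by 01-agents.
- Truthful agents can express non-membership in a countable set, and faithful agents express precisely inclusion between sets of numbers. These two relations have the required form under CH and under WFN, respectively, and only then.

We begin with the forward construction. Let $\pi_0$ be $x_0=x_0$, and let $\pi_1$ be $x_1=x_1$. For $\sigma\in SEQ$, obtain $bits(\sigma)$ from $\sigma_0,\sigma_2,\sigma_4,\dots$ by replacing $\pi_1$ with 1 and every other literal with 0.

**Definition (10)** *A* commentary *is a function $g$ that assigns a literal to each pair of binary strings of the same positive length. For $a,b\in2^\omega$, put*
$$\hat g(a,b)=\pi_{a_0},\ g(a|_1,b|_1),\ \pi_{a_1},\ g(a|_2,b|_2),\ \dots$$
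*Given a 01-agent $\Psi$ and $\sigma\in SEQ$, let $v=bits(\sigma)$ and*
$$\Psi^g(\sigma)=\begin{cases}\pi_{\Psi(v)}&\text{if }length(\sigma)=2n,\\ g(\langle\Psi(v|_0),\dots,\Psi(v|_n)\rangle,v)&\text{if }length(\sigma)=2n+1.\end{cases}$$
*This value is undefined if one of the required values of $\Psi$ is.*

**Lemma (11)** *(a) The map $\Psi\mapsto\Psi^g$ is continuous, and it is effective if $g$ is recursive.*

*(b) The play of $\Psi^g$ and $\Phi^g$ is infinite iff the play $(a,b)$ of $\Psi$ and $\Phi$ is. In that case it equals $(\hat g(a,b),\hat g(b,a))$.*

*(c) If all finite initial segments of all $\hat g(a,b)$ are in $Sat(\mathbf K)$, then every $\langle\Psi^g,\mathbf K\rangle$ is truthful.*

*Proof:* Each value of $\Psi^g$ is obtained from $g$ and finitely many values of $\Psi$. This gives (a).

For (b), suppose inductively that the first $2n$ rounds are as stated. The agents have then read $b|_n$ and $a|_n$, respectively. In round $2n$ they play $\pi_{a_n}$ and $\pi_{b_n}$, and the play breaks off if either bit is undefined. Otherwise, in round $2n+1$ they play $g(a|_{n+1},b|_{n+1})$ and $g(b|_{n+1},a|_{n+1})$.

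For (c), every finite initial segment of $\Psi^g[e]$ is an initial segment of some $\hat g(a,b)$. ■

The next lemma is the $\Pi_2$ case of Vaught's theorem on invariant Borel sets [Vau74], adapted to environments. We include a proof.

**Lemma (12)** *Let $\mathbf K$ be axiomatized by a sentence of $\mathcal L_{\omega_1\omega}$. Then $Env(\mathbf K)$ is Borel. It is $G_\delta$ iff $\mathbf K$ is axiomatized by an infinitary $\Pi_2$ sentence.*

*Proof:* By compactness, $e$ is an environment for some structure iff:

- all its finite initial segments are satisfiable;
- it contains each atomic formula or its negation;
- for each term $t$, it contains some literal $t=x_i$.

So the set of all environments is $G_\delta$. Within this set, a finite quantifier-free formula defines a clopen condition. Quantifiers become countable unions and intersections over the variables, because assignments are onto. Hence $Env(\mathbf K)$ is Borel, and it is $G_\delta$ if the axiom is $\Pi_2$.

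Conversely, let $Env(\mathbf K)=\bigcap_nO_n$ with each $O_n$ open. Say that $\tau\in SEQ$ *secures* $O_n$ if all its infinite extensions lie in $O_n$. For $n\in N$ and $\sigma\in SEQ$, let $\varphi_{n,\sigma}$ be
$$\forall\bar x\Big(\bigwedge\sigma\to\bigvee_\tau\exists\bar y_\tau\bigwedge\tau\Big).$$
Here $\bar x$ lists the variables of $\sigma$, the sequence $\tau$ ranges over the extensions of $\sigma$ that secure $O_n$, and $\bar y_\tau$ lists the new variables of $\tau$. We claim that these $\Pi_2$ sentences axiomatize $\mathbf K$.

Let $\mathcal A\in\mathbf K$. An assignment to $\bar x$ satisfying $\sigma$ extends to an assignment onto $\mathcal A$. Then $\sigma$ extends to a corresponding environment, which lies in $O_n$. A long enough initial segment of it is the required $\tau$.

Now let $\mathcal A$ satisfy every $\varphi_{n,\sigma}$. We build a sequence in finite stages, together with a satisfying assignment to the variables that occur in it. At stage $n$, first use $\varphi_{n,\sigma}$ to extend the current sequence $\sigma$ so as to secure $O_n$. Next, extend the assignment so that its domain includes $x_n$ and the variables of the $n$th atomic formula, and its range includes the $n$th element in an enumeration of $\mathcal A$. Append $x=x$ for each newly assigned variable. Then append the $n$th atomic formula or its negation, whichever is true.

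The result is an environment for $\mathcal A$ in $\bigcap_nO_n$. So $\mathcal A$ is isomorphic to a member of $\mathbf K$, and hence belongs to $\mathbf K$. ■

**Lemma (13)** *(a) If $E_0=f^{-1}(Env(\mathbf K))$ for some continuous $f:2^\omega\times2^\omega\to\mathcal L_{basic}^\omega$, then the 01-agents reduce continuously to the truthful $\mathbf K$-agents.*

*(b) If $Env(\mathbf K)$ is $G_\delta$, there is no such reduction.*

*Proof:* (a) By continuity, there is a map $f^*$ from pairs of strings to $SEQ$ such that the sequences $f^*(a|_n,b|_n)$ increase to $f(a,b)$. We define a commentary $g$ using a counter $j$, initially 0. At step $n$, let $\varrho=f^*(a|_{n+1},b|_{n+1})$. If $\varrho$ is in $Sat(\mathbf K)$, contains both $\pi_0$ and $\pi_1$, and has length greater than $j$, output $\varrho_j$ and increase $j$ by one. Otherwise output $\pi_0$.

At any time, each literal produced so far is $\pi_0$, $\pi_1$, or a term of the last $\varrho$ that passed the test. So Lemma (11)c gives truthfulness.

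If the counter is bounded, $\hat g(a,b)$ has finite range and is not an environment. If it is unbounded, $\hat g(a,b)$ and $f(a,b)$ have the same range. It is unbounded whenever $f(a,b)\in Env(\mathbf K)$. Therefore $\hat g(a,b)\in Env(\mathbf K)$ iff $a\,E_0\,b$. Since $E_0$ is symmetric, Lemmas (5) and (11) show that $\Psi\mapsto\langle\Psi^g,\mathbf K\rangle$ is a reduction.

(b) Suppose there is such a reduction, and consider the play of the images of $\Gamma_a$ and $\Gamma_{0^\omega}$. If it breaks off, fill both halves with $\pi_0$ from the first incomplete round on. The resulting pair depends continuously on $a$. By Lemma (5), it lies in $Env(\mathbf K)^2$ iff $a$ is eventually 0. So the eventually zero sequences form a countable dense $G_\delta$ subset of $2^\omega$, contrary to Baire's theorem. ■

*Example.* The first game of the Introduction supplies an $f$ for $\mathbf K=\{\langle N,<\rangle\}$. In the vocabulary of [AdJM00], take $\mathbf K=\{\langle N,U,s,0\rangle\mid U\text{ finite}\}$, and let $f(a,b)$ describe the structure with $U=\{n\mid a_n\ne b_n\}$. In both cases $f^*$ can be taken recursive with all its values in $Sat(\mathbf K)$. So both truthful reductions are effective.

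We turn to the converse direction, for which we need one more notion.

**Definition (14)** *A relation $Q\subseteq X\times Y$* has keys *if there are countable subsets $S(x)$ and $T(y)$ of a fixed set of size at most $2^{\aleph_0}$ such that*
$$Q(x,y)\iff S(x)\cap T(y)\ne\emptyset.$$

Thus $Q$ is a bipartite intersection graph, in the sense of [HKM82], of countable sets. If $Q$ has keys, then so does $Q(f(x),f'(y))$ for any maps $f,f'$.

**Lemma (15)** *(a) $\eta s$-coordination has keys.*

*(b) If $Q$ is a reflexive symmetric relation on $X$ that has keys, there are total 01-agents $\Phi_x$, $x\in X$, such that $\Phi_x$ and $\Phi_y$ $\eta s$-coordinate iff $Q(x,y)$.*

*Proof:* (a) Put
$$S(\Psi)=\{(a,b)\in E_0\mid a_n=\Psi(b|_n)\text{ for all }n\},\qquad T(\Phi)=\{(a,b)\mid(b,a)\in S(\Phi)\}.$$
A common element of $S(\Psi)$ and $T(\Phi)$ is precisely a successful play of $\Psi$ and $\Phi$. Suppose $(a,b)\in S(\Psi)$ and $a^{(k)}=b^{(k)}$. Then $b_n=\Psi(b|_n)$ for $n\ge k$. So $\Psi$ and $b|_k$ determine $b$, and hence $a$. Thus $S(\Psi)$ is countable, and so is $T(\Psi)$.

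(b) We use a two-sided form of Gold's identification by enumeration [Gol67]; compare the normal forms in [CJMSS05]. By reflexivity, $S(x)$ and $T(x)$ are nonempty. We may assume that they are subsets of $2^\omega$. Enumerate them as $s^0(x),s^1(x),\dots$ and $t^0(x),t^1(x),\dots$, and let $\nu(x)\in2^\omega$ code both enumerations. Let $(i_n,j_n)$, $n\in N$, enumerate $N^2$.

The agent $\Phi_x$ divides the play into phases, each of which ends with its first disagreement. In each phase the agent plays one infinite sequence, starting from the first bit.

- In phase 0 it plays $\nu(x)$. If this phase ends, the agent becomes *left* if its last move was 0, and *right* otherwise.
- In phase $n+1$ it plays $s^{i_n}(x)$ if it is left, and $t^{j_n}(x)$ if it is right.

The agent can recompute its own moves from those of its partner, so this defines a total 01-agent. Two such agents have the same phases, and they coordinate iff some phase never ends.

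If $\nu(x)=\nu(y)$, then phase 0 never ends. Also $T(x)=T(y)$, so $Q(x,x)$ implies $Q(x,y)$.

Otherwise phase 0 ends with one agent left and the other right. Since $Q$ is symmetric, we may suppose that $\Phi_x$ is left. Then some phase never ends iff $s^i(x)=t^j(y)$ for some $i,j$, that is, iff $Q(x,y)$. ■

So *a set of self-coordinating agents reduces to the 01-agents iff sf-coordination on that set has keys*. In the next lemma, part (a) uses Sierpiński's classical decomposition of $\omega_1\times\omega_1$ [Sie34], and part (b) is a free-set argument in the same tradition.

**Lemma (16)** *(a) Every binary relation on a set of size at most $\aleph_1$ has keys.*

*(b) If $|Z|=\aleph_2$, there is a family $\mathcal Y$ of $\aleph_2$ nonempty countable subsets of $Z$ such that the relation $a\notin Y$ on $Z\times\mathcal Y$ does not have keys.*

*(c) Inclusion on $\mathcal P(N)$ has keys iff WFN holds.*

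*Proof:* (a) Well-order the set so that each element has countably many predecessors. Put
$$S(x)=\{(x,0)\}\cup\{(y,1)\mid y\le x,\ Q(x,y)\},$$
$$T(y)=\{(y,1)\}\cup\{(x,0)\mid x\le y,\ Q(x,y)\}.$$
The only possible common elements of $S(x)$ and $T(y)$ are $(x,0)$ and $(y,1)$. At least one of them is common iff $Q(x,y)$.

(b) Order $Z$ in type $\omega_2$. Write each nonempty proper initial segment as the union of a nondecreasing $\omega_1$-chain of nonempty countable sets. Let $\mathcal Y$ consist of all these sets. Then $|\mathcal Y|=\aleph_2$, and each countable subset of $Z$ is contained in a member of $\mathcal Y$.

Suppose $S,T$ are keys for non-membership. For each $z\in\bigcup_{a\in Z}S(a)$, choose $w(z)\in Z$ with $z\in S(w(z))$. Recursively choose $Y_\alpha\in\mathcal Y$, for $\alpha<\omega_1$, so that $Y_\alpha$ contains $w(z)$ whenever $z\in\bigcup_{\gamma<\alpha}T(Y_\gamma)$ and $w(z)$ is defined. Each step involves only countably many points.

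Take $a\in Z$ outside $\bigcup_{\alpha<\omega_1}Y_\alpha$. For each $\alpha$, pick $z_\alpha\in S(a)\cap T(Y_\alpha)$. If $\gamma<\alpha$, then $w(z_\gamma)\in Y_\alpha$, so $S(w(z_\gamma))$ is disjoint from $T(Y_\alpha)$. Hence $z_\gamma\ne z_\alpha$. Thus $S(a)$ is uncountable, a contradiction.

(c) If $F$ witnesses WFN, take
$$S(a)=\{c\in F(a)\mid a\subseteq c\},\qquad T(b)=\{c\in F(b)\mid c\subseteq b\}.$$
Conversely, given keys $S,T$, put
$$c_z=\bigcup\{a\mid z\in S(a)\},\qquad F(a)=\{c_z\mid z\in S(a)\cup T(a)\}.$$
If $a\subseteq b$, choose $z\in S(a)\cap T(b)$. Then $c_z\in F(a)\cap F(b)$ and $a\subseteq c_z$. Every $a'$ with $z\in S(a')$ is contained in $b$, so $c_z\subseteq b$. ■

**Lemma (17)** *There are no Borel maps $a\mapsto\Phi_a$ and $b\mapsto\Phi'_b$ from $2^\omega$ to the 01-agents such that $\Phi_a$ and $\Phi'_b$ $\eta s$-coordinate iff $a\subseteq b$.*

*Proof:* Suppose there are. For binary strings $u,v$ of equal length, let $B_{u,v}$ be the set of $(a,b)$ such that the play of $\Phi_a$ and $\Phi'_b$ is infinite, begins with $(u,v)$, and has no later disagreement. These countably many Borel sets have union $J=\{(a,b)\mid a\subseteq b\}$.

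As in Lemma (15)a, such a play is determined by $(u,v)$ and either one of the agents. So if $(a,b)$, $(a',b)$ and $(a,b')$ all lie in $B_{u,v}$, their three plays coincide. This common play is then also the play of $\Phi_{a'}$ and $\Phi'_{b'}$, and therefore $a'\subseteq b'$.

Identify $J$ with $\{00,01,11\}^\omega$. By Baire's theorem and the Baire property of Borel sets, some $B_{u,v}$ is comeager in a nonempty basic open set $O\subseteq J$. Let $m$ be a coordinate that $O$ does not restrict. The cyclic permutations of the three values at $m$ are homeomorphisms of $O$. Hence some point has all three of its variants at $m$ in $B_{u,v}$.

These variants have the form $(a,b')$, $(a,b)$ and $(a',b)$, with $a_m=b'_m=0$ and $a'_m=b_m=1$. So $a'\not\subseteq b'$, a contradiction. ■

We now realize these relations by first-order agents. Given an environment $e$ and $b\in2^\omega$, the *speaker* $\Sigma^e_b$ ignores its partner and plays
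$$\pi_{b_0},\ e_0,\ \pi_{b_1},\ e_1,\ \dots$$
This sequence has the same range as $e$, and $\Sigma^e_b$ depends continuously on $b$.

**Lemma (18)** *Let $e\in Env(\mathbf K)$, and let $s_b$ be the faithful agent $\langle\Sigma^e_b,\mathbf K\rangle$. There are total, truthful, self-coordinating $\mathbf K$-agents $\ell_Y$, for nonempty countable $Y\subseteq2^\omega$, and $\ell_a$, for $a\in2^\omega$, such that:*

*(a) $\ell_Y$ and $s_b$ sf-coordinate iff $b\notin Y$;*

*(b) $\ell_a$ and $s_b$ sf-coordinate iff $a\subseteq b$, and $a\mapsto\ell_a$ is continuous.*

*Proof:* Given sets $V_0,V_1,\ldots\subseteq BISEQ$, define a $\mathbf K$-agent as follows. Its first move is $x_2=x_2$. If its partner's first move is the same, it continues with $e_0,e_1,\dots$. Otherwise it keeps a counter $j$, initially 0. In each later round, on input $\sigma$, it checks whether $bits(\sigma)$ has an initial segment in $V_j$. If so, it plays $e_j$ and increases $j$ by one. If not, it plays $\pi_0$.

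The agent is total. It is truthful because all its moves occur in $e$, and the rule about first moves makes it self-coordinating.

Against $s_b$, the counter is unbounded iff $b$ has an initial segment in every $V_j$. In that case the agent's half of the play has the same range as $e$, and the two agents coordinate. Otherwise its half has finite range, and they do not.

For (a), enumerate $Y$ as $c^0,c^1,\dots$, and let $V_j$ consist of the strings that are not initial segments of $c^j$. For (b), let $V_j$ consist of the strings $v$ of length $j+1$ with $v_j\ge a_j$. Each move then depends on finitely many bits of $a$. ■

**Lemma (19)** *(a) To each faithful agent $p$ one can assign sets $C(p),D(p)\subseteq N$ so that faithful agents $p$ and $q$ sf-coordinate iff $C(p)\subseteq D(q)$.*

*(b) There are continuous families $p_a$ and $q_b$ ($a,b\in2^\omega$) of faithful agents, each family with a fixed background, such that $p_a$ and $q_b$ sf-coordinate iff $a\subseteq b$.*

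*Proof:* (a) Let $P$ be the countable set of pairs of members of $SEQ$ of equal length. For $p=\langle\Psi,\mathbf A\rangle$, put
$$C_0(p)=\{(\sigma,\tau)\in P\mid\sigma_i=\Psi(\tau|_i)\text{ for all }i<length(\sigma)\},$$
$$D_0(p)=\{(\sigma,\tau)\in P\mid(\tau,\sigma)\notin C_0(p)\text{ or }\sigma\in Sat(\mathbf A)\}.$$
The initial segments of the play of $p$ and $q$ are exactly the pairs $(\sigma,\tau)\in C_0(p)$ with $(\tau,\sigma)\in C_0(q)$. So $C_0(p)\subseteq D_0(q)$ says that every finite initial segment of $p$'s half is satisfiable in $q$'s background.

By Lemma (5), only $k=0$ need be considered, and Definition (3)a then holds by faithfulness. Thus $p$ and $q$ coordinate iff $C_0(p)\subseteq D_0(q)$ and $C_0(q)\subseteq D_0(p)$. Identify $N$ with the disjoint union of two copies of $P$, and take
$$C(p)=C_0(p)\sqcup(P-D_0(p)),\qquad D(q)=D_0(q)\sqcup(P-C_0(q)).$$

(b) Take a one-element structure $\mathcal M$, a two-element extension $\mathcal M'$, and an environment $e$ for $\mathcal M$. Each $e|_m$ is satisfiable in $\mathcal M'$, so we can fix an environment $e^m$ for $\mathcal M'$ extending it.

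Let $q_b=\langle\Sigma^e_b,\{\mathcal M\}\rangle$. The agent $p_a$ has background $\{\mathcal M,\mathcal M'\}$. It follows $e$ until its input $\sigma$ shows some $n$ with $a_n=1$ and $bits(\sigma)_n=0$. If this first happens in round $m$, it follows $e^m$ from that round on. Both agents are faithful, and each move depends on finitely many bits of the parameter.

If $a\subseteq b$, both halves of the play are environments for $\mathcal M$, and the agents coordinate. Otherwise $p_a$ eventually plays a literal $\neg\,x_i=x_j$, which is not satisfiable in $\mathcal M$. By Lemma (5), the agents then do not coordinate. ■

The last lemma concerns recursive agents. Call a set *d-$\Sigma^0_2$* if it is the intersection of a $\Sigma^0_2$ set and a $\Pi^0_2$ set.

**Lemma (20)** *(a) The set of $(i,j)$ such that $\Theta_i$ and $\Theta_j$ $\eta s$-coordinate is d-$\Sigma^0_2$.*

*(b) For every symmetric d-$\Sigma^0_2$ relation $Q$ on $N$, there is a total recursive $r$ such that, for $i\ne j$, $\Theta_{r(i)}$ and $\Theta_{r(j)}$ $\eta s$-coordinate iff $Q(i,j)$.*

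*Proof:* (a) Having an infinite play is a $\Pi^0_2$ condition. The rounds in which both moves are defined and differ form a uniformly r.e. set, and its finiteness is a $\Sigma^0_2$ condition.

(b) Finiteness of r.e. sets is $\Sigma^0_2$-complete [Soa87]. So there are uniformly r.e. sets $V_{ij}$ and $V'_{ij}$ such that $Q(i,j)$ holds iff $V_{ij}$ is finite and $V'_{ij}$ is infinite. Since $Q$ is symmetric, we may make these sets and their enumerations depend only on $\{i,j\}$. We enumerate at most one element per stage.

The agent $\Theta_{r(i)}$ acts in round $n$ as follows.

- If $n\le i$, or if its partner has not yet played 1, it plays 1 when $n=i$ and 0 otherwise.
- In the remaining case, let $j$ be the round of the partner's first 1. The agent waits until $n$ elements have appeared in $V'_{ij}$, diverging if they never do. It then plays 1 if $i>j$ and a new element enters $V_{ij}$ at stage $n$. Otherwise it plays 0.

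Let $i\ne j$. In the play of $\Theta_{r(i)}$ and $\Theta_{r(j)}$, both agents follow the first clause through round $\max(i,j)$, and so learn each other's index. Afterwards they follow the second clause. The play is infinite iff $V'_{ij}$ is infinite. In that case it has finitely many disagreements iff $V_{ij}$ is finite. ■

*Proof of Theorem (8):*

(a) Choose $e\in Env(\mathbf K)$ in which every literal that occurs does so infinitely often. Such an $e$ is obtained recursively from any member of $Env(\mathbf K)$ by concatenating its initial segments. Following [AdJM00], we mark disagreements by a false literal. For $u,v$ of length $n+1$, let $g(u,v)$ be $e_n$ if $u_n=v_n$, and $\neg\,x_0=x_0$ otherwise.

If $a\,E_0\,b$, all sufficiently late tails of $\hat g(a,b)$ and $\hat g(b,a)$ have the same range as $e$. Otherwise no tail of either is an environment for any structure. By Lemma (11), $\Psi\mapsto\langle\Psi^g,\mathbf K\rangle$ is the required reduction.

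(b) If $\mathbf K$ has an infinitary $\Pi_2$ axiom, Lemmas (12) and (13)b exclude a reduction. Otherwise $Env(\mathbf K)$ is Borel and not $G_\delta$.

We use Wadge's Lemma [Kec95, Theorem 21.14]: if $A$ and $B$ are Borel subsets of spaces of $\omega$-sequences over countable alphabets, then either $A$ is a continuous preimage of $B$, or $B$ is a continuous preimage of the complement of $A$. Take $A=E_0$ and $B=Env(\mathbf K)$. The second alternative is impossible, because the complement of $E_0$ is $G_\delta$. So Lemma (13)a applies.

(c) Let $e\in Env(\mathbf K)$. Let $g$ be the commentary that repeats $\pi_0$ until the first disagreement and then lists $e$. By Lemma (11), the $\mathbf K$-agents given by $\Gamma_a^g$ and $\Gamma_b^g$ coordinate iff $a\ne b$.

Under a reduction, the image of each of these agents would fail to coordinate with itself. Its play against itself would therefore break off after some finite string $u_a$. Choose $a\ne b$ with $u_a=u_b$. The play of the two corresponding images follows this string and then breaks off, although they should coordinate. This proves the first assertion.

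By Lemmas (16)a and (15)b, any set of at most $\aleph_1$ self-coordinating agents reduces to the total 01-agents. There are $2^{\aleph_0}$ $\mathbf K$-agents, so under CH this applies to all the self-coordinating ones.

If CH fails, take $Z\subseteq2^\omega$ of size $\aleph_2$, and take $\mathcal Y$ as in Lemma (16)b. Consider the $\aleph_2$ agents $s_b$ ($b\in Z$) and $\ell_Y$ ($Y\in\mathcal Y$) of Lemma (18). By Lemma (15)a, a reduction of these agents would give keys for $b\notin Y$ on $Z\times\mathcal Y$, which is impossible.

(d) Assume WFN. By Lemmas (16)c and (19)a, sf-coordination of faithful agents has keys. It is reflexive and symmetric, so Lemma (15)b gives a reduction. Conversely, a reduction gives keys for inclusion, by Lemmas (19)b and (15)a. Then WFN holds by Lemma (16)c.

For the second assertion, Lemmas (16)a and (15)b provide 01-agents $\Phi_\alpha$ and $\Phi'_\beta$, for $\alpha,\beta<\omega_1$, that coordinate iff $\alpha\le\beta$. To see this, apply them to the reflexive symmetric closure of this relation between two disjoint copies of $\omega_1$.

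By Lemma (19)a, a reduction to faithful agents would yield sets $C_\alpha,D_\beta\subseteq N$ with $C_\alpha\subseteq D_\beta$ iff $\alpha\le\beta$. Pick $n_\beta\in C_{\beta+1}-D_\beta$. If $\alpha<\beta$, then $n_\alpha\in C_{\alpha+1}\subseteq D_\beta$, so $n_\alpha\ne n_\beta$. This gives uncountably many natural numbers, a contradiction.

(e) Compose a supposed Borel reduction with the continuous families of Lemma (18)b or Lemma (19)b, respectively. The result contradicts Lemma (17).

(f) Suppose $I(\mathbf K)=G\cap H$, where $G$ is $\Sigma^0_2$ and $H$ is $\Pi^0_2$. Let $Q(i,j)$ say that $\langle\Psi_i,\mathbf K\rangle$ and $\langle\Psi_j,\mathbf K\rangle$ sf-coordinate. From $i,j,k$, compute an index $t(i,j,k)$ for the possibly partial sequence of $\Psi_i$'s moves against $\Psi_j$ from round $k$ on.

Let $L(i,j,k)$ say that $k$ is least such that neither half of the play contains a clash from round $k$ on. This predicate is $\Delta^0_2$. If any $k$ witnesses coordination, then this least $k$ exists, and by Lemma (5) it is also a witness. Hence $Q(i,j)$ is equivalent to the conjunction of
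$$\exists k\,\big[L(i,j,k)\wedge t(i,j,k)\in G\wedge t(j,i,k)\in G\big]$$
and
$$\forall k\,\big[L(i,j,k)\to\big(t(i,j,k)\in H\wedge t(j,i,k)\in H\big)\big].$$
Note that this conjunction makes both tails total, and so makes the play infinite. Thus $Q$ is d-$\Sigma^0_2$, and Lemma (20)b supplies $r$.

Conversely, suppose $r$ exists. Given an index $m$ of a partial recursive sequence $d$ of literals, consider the agent that plays $d_n$ in round $n$ if $d_0,\dots,d_n$ are defined and contain no clash, and diverges otherwise. Compute two distinct indices $i,j$ for this agent. By Lemma (5), $Q(i,j)$ holds iff $m\in I(\mathbf K)$. So $m\mapsto(r(i),r(j))$ many-one reduces $I(\mathbf K)$ to the set in Lemma (20)a. Therefore $I(\mathbf K)$ is d-$\Sigma^0_2$. ■

*Remark.* The restriction to self-coordinating agents in (c) can be dropped if reductions are required to be correct only on pairs of distinct agents. In that sense, the set of *all* $\mathbf K$-agents reduces to the 01-agents iff CH holds. For one direction, apply Lemmas (16)a and (15)b to the reflexive closure of sf-coordination. For the other, the proof above uses only the pairs $s_b,\ell_Y$, and these agents are distinct.
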